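# Approximation guarantees for Probability Collectives with slowly cooled temperature parameters

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Agents who share a reward and choose their actions separately are playing a partnership game, and many learning rules lead them to a Nash equilibrium. This says little about the reward they obtain. In a cut game, for example, each agent has two actions, and each edge of a graph pays if its endpoints agree, or if they disagree, according to the type of the edge. An equilibrium may collect only half of the optimum [1], which is what coin tossing achieves.

Probability Collectives (PCs) [2], like the earlier mean-field annealing methods [3, 4], lower a temperature gradually in the hope of reaching a good equilibrium. Smyrnakis and Leslie [5] let each agent adapt its own temperature by gradient ascent. Using generalised weakened fictitious play [6], they showed that the process approaches the set of equilibria. Their analysis leaves open whether cooling gives anything better than an arbitrary equilibrium.

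The known guarantees above one half come from other methods. Semidefinite programming gives the ratio 0.878 [7], which is optimal under the Unique Games Conjecture [8]; a recent preprint gives NP-hardness [9]. It also obtains an advantage of order $\Delta/\ln(1/\Delta)$ over random play when the optimal advantage is $\Delta$ [10], and it beats random play for constraints on pairs of variables over any finite domain [11]. The best published ratio we know for a method that does not solve a semidefinite program is 0.614, from Soto's analysis [12] of Trevisan's spectral algorithm [13]. A variant of that algorithm guarantees an advantage that is exponentially small in $1/\Delta$. Among simple dynamics, log-linear learning can take exponential time to mix [14], and analog spin systems with amplitude control have been assessed experimentally [15]. We know of no earlier worst-case ratio above one half for mean-field annealing with slow monotone cooling.

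In this paper we prove such a guarantee for the algorithm of [5]. We assume that the reward is a sum of pairwise terms, that actions are sampled, that cooling is slow, and that each agent divides the reward by the total weight of its own interactions. The following statements hold with high probability. For fixed accuracy and number of actions, the number of steps is polynomial in the reciprocal of the smallest weight of an agent, and hence in the number of agents for unweighted graphs.

- In every cut game PCs obtain at least **0.7 of the global optimum**, provided the constant in the barrier function is large enough. Under the same proviso they obtain $1-O(\varepsilon^{2/5})$ of the total weight when $1-\varepsilon$ is attainable (Theorem 1).
- In every pairwise game with $m$ actions, and for every admissible barrier constant, they obtain an advantage of order $\Delta^2/m^2$ over random play (Theorem 2).

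We also show that without the agent-specific scaling, slow cooling can remain at one half (Theorem 3). We do not reach the ratio 0.878, or the exponent $1/2$ that [7, 13] have in place of $2/5$, and we do not determine the exact worst-case ratio of PCs.

## 2 Probability Collectives

There are $n$ agents with $m\ge2$ actions each. A *pairwise game* has the reward

$$G(s)=\sum_{i,j}w_{ij}\,g_{ij}(s_i,s_j), \tag{1}$$

where $w_{ij}=w_{ji}\ge0$, $w_{ii}=0$, $\sum_{i,j}w_{ij}=1$ and $g_{ij}(a,a')=g_{ji}(a',a)\in[0,1]$. We extend $g_{ij}$ bilinearly, so that $G(q)$ is the expected reward under a product distribution $q$. We write $G^*$ for the maximum of $G$ and $G_0$ for its value at the uniform distribution.

The weight of agent $i$ is $\pi_i=\sum_jw_{ij}$, which we assume positive, and $N=1/\min_i\pi_i$. Always $N\ge n$, and $N\le n^2$ for an unweighted graph. A *cut game* has actions $\pm1$ and $g_{ij}=(1+J_{ij}s_is_j)/2$ with $J_{ij}=\pm1$. Max-Cut is the case $J_{ij}=-1$.

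Let $S$ be Shannon's entropy and $D(q_i)=\ln m-S(q_i)\ge0$. Agent $i$ has an inverse temperature $b_i=1/T_i$. Up to terms that do not depend on $q$, the Maxent Lagrangian with entropies weighted by $\pi_i$ is

$$L(q,T)=G(q)-G_0-\sum_i\pi_iT_iD(q_i). \tag{2}$$

Its maximizer in $q_i$ is the Boltzmann response

$$k_i(a)\propto e^{b_iu_i(a)},\qquad u_i(a)=\frac2{\pi_i}\sum_jw_{ij}\,g_{ij}(a,q_j)\in[0,2]. \tag{3}$$

Here $u_i(a)$ equals $E(G\mid s_i=a)/\pi_i$ up to an additive constant. The updates are those of [5], in their stochastic fictitious play form:

$$q_i^{t+1}=(1-\alpha_{t+1})q_i^t+\alpha_{t+1}(k_i^t+M_i^{t+1}), \tag{4}$$

$$b_i^{t+1}=b_i^t+\frac{\gamma}{(b_i^t)^2}\big(r-S(q_i^t)\big). \tag{5}$$

The agents independently draw actions from $k_i^t$, and $k_i^t+M_i^{t+1}$ is the unit vector of the action drawn. The constant $r=m\kappa$ comes from the barrier function $\kappa+q\ln q$, which is positive for any $\kappa>1/e$. We take

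$$q_i^0\text{ uniform},\qquad b_i^0=1,\qquad \alpha_t=(t+t_0)^{-3/5},\qquad \gamma=\frac1{rt_0}, \tag{6}$$

so a large $t_0$ means slow cooling. When all the $\pi_i$ are equal, the divisor in (3) can be absorbed into $b_i$ and $\gamma$, and the updates are exactly those of [5].

We will need some bounds on the temperatures. The factor $f=1-S(q_i^t)/r$ lies in $[\nu,1]$, where

$$\nu=1-\frac{\ln m}{m\kappa}\ge1-\frac{e\ln3}{3}>\frac1{250}.$$

Each step increases $(b_i)^3$ by an amount between $3\nu/t_0$ and $3(1+2/t_0)/t_0$. With the reference temperature $\bar T_t=(1+3t/t_0)^{-1/3}$ this gives

$$(1+2/t_0)^{-1/3}\le\frac{T_i^t}{\bar T_t}\le\nu^{-1/3},\qquad T_i^t-T_i^{t+1}=\frac{f\,(T_i^t)^3\,T_i^{t+1}}{t_0}. \tag{7}$$

For comparison, $\bar T_t-\bar T_{t+1}=\bar T_t^4(1+O(1/t_0))/t_0$.

In particular $b_i^t\to\infty$. Since $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, the process is almost surely a generalised weakened fictitious play. Its limit points are therefore Nash equilibria [5, 6]. The lower bounds below hold at all late times, so they also hold at these equilibria.

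## 3 Performance of Probability Collectives in cut games

Cooling raises the Lagrangian at a rate equal to the entropy the agents have already given up. If the optimum is large, a state in which they have given up little entropy is unstable, and sampling drives them out of it. These two facts lead to a differential inequality for the Lagrangian, whose solution at zero temperature is

$$\Phi(\rho)=\frac12\int_0^\rho(\rho-T)\,e^{-3T}\Big(1-\frac T2\Big)^{-17/2}dT .$$

**Theorem 1.** *There are absolute constants $c$ and $C_0$, and for every $\varepsilon\in(0,1)$ a constant $C=C(\varepsilon)$, with the following property. Run (3)–(6) on any cut game, with $\kappa\ge C$ and $t_0\ge CN^c$. Then with probability at least $1-\varepsilon$, for all $t\ge Ct_0$:*

*(i) $G(q^t)\ge\frac12+\frac12\Phi(2G^*-1)-\varepsilon$. In particular $G(q^t)\ge0.7\,G^*$ if $\varepsilon\le3\cdot10^{-4}$.*

*(ii) If $G^*\ge1-\varepsilon$, then $G(q^t)\ge1-C_0\varepsilon^{2/5}$.*

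We first show, for any pairwise game, that the Lagrangian keeps what it gains from cooling and that the state is nearly always stable. We then prove an inequality in one variable and combine the three results. Write $L_t=L(q^t,T^t)$ and $F^t=k^t-q^t$, and let $|\cdot|$ be the Euclidean norm. The use of $L$ as a Lyapunov function is standard [16].

**Lemma 1.** *Let $\eta>0$ and let $t_0$ be large in terms of $m$ and $\eta$. With probability at least $1-\eta$, for all $t\le t'$,*

$$L_{t'}\ge L_t+\sum_{\tau=t+1}^{t'}\sum_i\pi_i\,(T_i^{\tau-1}-T_i^\tau)\,D(q_i^\tau)-\eta. \tag{8}$$

*Moreover $E\sum_t\alpha_{t+1}\sum_i\pi_iT_i^t|F_i^t|^2\le4$.*

*Proof.* Condition on the past, and write $\alpha=\alpha_{t+1}$, $q=q^t$ and $q^+=q^{t+1}$. Put $\phi(z)=z\ln z$ and $z_a=(1-\alpha)q_i(a)$. Convexity of $\phi$, followed by the inequality $k\ln(z/k)\le z-k$, gives

$$E\phi(q_i^+(a))\le\phi(z_a)+\alpha k_i(a)\big(1+\ln(z_a+\alpha)\big)\le\phi(z_a)+\alpha\phi(k_i(a))+\alpha(z_a+\alpha).$$

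Summing over $a$ and using $\ln(1-\alpha)\le-\alpha$, we obtain

$$ED(q_i^+)\le(1-\alpha)D(q_i)+\alpha D(k_i)+m\alpha^2 .$$

The agents sample independently, so

$$EG(q^+)=G(q+\alpha F)\ge G(q)+\alpha\sum_i\pi_i\,u_i\cdot F_i-2\alpha^2 .$$

By (3) and Pinsker's inequality,

$$u_i\cdot F_i-T_i\big(D(k_i)-D(q_i)\big)=T_i\,\mathrm{KL}(q_i\|k_i)\ge\tfrac12T_i|F_i|^2 .$$

Since $T_i\le1$, it follows that

$$E\,L(q^+,T^t)-L_t\ge\frac\alpha2\sum_i\pi_iT_i|F_i|^2-(m+2)\alpha^2. \tag{9}$$

Updating the temperatures then adds exactly the term $\tau=t+1$ of the sum in (8), which is nonnegative.

We have $L_0=0$, $L_t\le1$ and $\sum\alpha_t^2=O(t_0^{-1/5})$, so summing (9) proves the second claim. By the modulus of continuity of $\phi$, the increment $L(q^+,T^t)-L_t$ is $O(m\alpha\ln(1/\alpha))$. The martingale part of these increments thus has total variance $O(m^2t_0^{-1/5}\ln^2t_0)$. Doob's maximal inequality and (9) give (8). □

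We call a time *$\eta$-stable* if $|F|\le\eta$ and

$$2\sum_{i,j}w_{ij}\,g_{ij}(d_i,d_j)\le(1+\eta)\sum_i\pi_iT_i\sum_a\frac{d_i(a)^2}{k_i(a)} \tag{10}$$

for every tangent vector $d$, that is, whenever $\sum_ad_i(a)=0$ for all $i$. These are approximate first and second order conditions for a maximum of $L$. The next lemma adapts the idea that noise drives a stochastic approximation away from saddle points [17, 18].

**Lemma 2.** *There is an absolute constant $c$ such that, for all $\Theta\ge1$, $\eta>0$ and $t_0\ge C(m,\Theta,\eta)N^c$, with probability at least $1-\eta$ all but $\eta t_0$ of the times $t\le\Theta t_0$ are $\eta$-stable.*

*Proof.* Put

$$\alpha=t_0^{-3/5},\qquad \ell=\lceil\alpha^{-1}\ln^2(1/\alpha)\rceil,\qquad R=\alpha^{-2/5}.$$

In this proof $C$ denotes constants that depend on $m,\Theta,\eta$. We write $P$ for any bound of the form $C(N\ln(1/\alpha))^{c'}$ with $c'$ absolute.

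Up to time $(\Theta+1)t_0$ we have $\alpha/C\le\alpha_t\le\alpha$, $b_i\le C$ and $k_i(a)\ge1/C$. The first two derivatives of $k$ in $(q,b)$ have norm at most $P$. Lemma 1 gives

$$\sum_{t\le(\Theta+1)t_0}E|F^t|^2\le CN/\alpha. \tag{11}$$

Hence the expected number of these times with $|F^t|>\eta$ is at most $P/\alpha$.

Suppose that (10) fails at a time $t\le\Theta t_0$. Condition on the history up to $t$, and count time from $t$. We claim that

$$\sum_{j<\ell}E|F^j|^2>R. \tag{12}$$

Let $\Gamma_j$ be the Jacobian of $k-q$ with respect to $q$ at time $j$, acting on tangent vectors. The sum on the right of (10) defines an inner product in which $\Gamma_0+I$ is self-adjoint, and the quadratic form of $\Gamma_0+I$ is the left side of (10). So $\Gamma_0$ has an eigenvalue $\lambda>\eta$. Also $\lambda\le C$, because $\Gamma_0$ is bounded by $C$ in the norm $\max_i|d_i|$. Choose a unit tangent vector $\psi$ with $\psi\cdot\Gamma_0d=\lambda\,\psi\cdot d$ for all tangent $d$, and put $Z_j=\psi\cdot F^j$.

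Assume that (12) is false. Since $q^{j+1}-q^j=\alpha_{j+1}(F^j+M^{j+1})$, for $j\le\ell$ we have

$$\|q^j-q^0\|_{L^2}\le\alpha\sqrt{\ell R}+\alpha\sqrt{\ell n}\le P\sqrt{\alpha R}.$$

Each $b_i$ changes by at most $1/t_0=\alpha^{5/3}$ per step, so also $\|\Gamma_j-\Gamma_0\|_{L^2}\le P\sqrt{\alpha R}$. Taylor's formula gives

$$Z_{j+1}=(1+\lambda\alpha_{j+1})Z_j+\lambda\alpha_{j+1}\,\psi\cdot M^{j+1}+\alpha_{j+1}\,\psi\cdot(\Gamma_j-\Gamma_0)(F^j+M^{j+1})+O(P\alpha^{5/3}).$$

Divide by $\Pi_{j+1}$, where $\Pi_j=\prod_{l=1}^j(1+\lambda\alpha_l)\ge1$, and sum. The result is

$$\frac{Z_\ell}{\Pi_\ell}=Z_0+W_\ell+\mathcal E,\qquad W_j=\sum_{l=1}^j\frac{\lambda\alpha_l}{\Pi_l}\,\psi\cdot M^l .$$

In $\mathcal E$ we bound the terms containing $F^j$ by the Cauchy–Schwarz inequality, and those containing $M^{j+1}$ by orthogonality of martingale differences:

$$E|\mathcal E|\le P\alpha\sqrt{\alpha R}\,\big(\sqrt{\ell R}+\sqrt\ell\big)+P\ell\alpha^{5/3}\le P\alpha^{3/5}.$$

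Since $\psi$ is a unit tangent vector and $k_i(a)\ge1/C$, each $\psi\cdot M^l$ has conditional variance at least $1/C$. Its modulus is at most $\sqrt{2n}$. At $j=\lceil1/\alpha\rceil$ we have $\Pi_j\le C$. Therefore $EW_j^2\ge\alpha/C$ and, by Azuma's inequality, $EW_j^4\le Cn^2\alpha^2$. Hölder's inequality gives

$$E|W_j|\ge(EW_j^2)^{3/2}(EW_j^4)^{-1/2}\ge\sqrt\alpha/P .$$

As $W$ is a martingale of mean zero, $E|Z_0+W_\ell|\ge E|Z_0+W_j|\ge\frac12E|W_j|$. Thus

$$E|Z_\ell|\ge\Pi_\ell\big(\sqrt\alpha/P-P\alpha^{3/5}\big),\qquad \Pi_\ell\ge e^{\ln^2(1/\alpha)/C}.$$

For $t_0\ge CN^c$ this contradicts $|Z_\ell|\le\sqrt{2n}$, and (12) is proved.

By (11) and (12), the expected number of times at which (10) fails is at most $CN\ell/(\alpha R)\le P\alpha^{1/15}t_0$. Markov's inequality completes the proof. □

For $|x|<1$ put $\theta=\operatorname{artanh}x$ and define

$$K(x)=(1+x)\ln(1+x)+(1-x)\ln(1-x)=\sum_{j\ge1}\frac{x^{2j}}{j(2j-1)},$$

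$$H(x)=x\theta-K(x)=\sum_{j\ge2}\frac{(j-1)\,x^{2j}}{j(2j-1)}.$$

A distribution on $\pm1$ with mean $x$ has $D=K(x)/2$. We will use the standard fact that a quotient of power series with nonnegative coefficients is monotone when the quotients of their coefficients are monotone.

**Lemma 3.** *For $|x|<1$ and all real $T$,*

$$(2-T)\big(K(x)-x^2\big)+T^2x^2\theta^2\ge\big(\tfrac32+3T\big)\,T\,H(x).$$

*Proof.* We may take $x>0$. Put $U=K-x^2$ and $V=x^2\theta^2=(H+K)^2$. The difference of the two sides is $2U-(U+\frac32H)T+(V-3H)T^2$, and $U>0$. It is therefore enough to show that

$$\big(U+\tfrac32H\big)^2\le8U(V-3H). \tag{13}$$

First we show that $V\ge\frac92H$. Both functions vanish at $\theta=0$. With $v=2\theta$, the derivative of $V-\frac92H$ in $\theta$ is a positive multiple of

$$v\sinh v\,(\sinh v+v)-\tfrac92(\sinh v-v)(1+\cosh v)=\sum_{j\ge1}\big(4^j(j-4)+4j^2+11j\big)\frac{v^{2j+1}}{(2j+1)!}.$$

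The brackets equal $3,6,5$ for $j=1,2,3$ and are positive for $j\ge4$.

By their series, $K$ and $U$ increase with $x$, while $U/H$ decreases from 1. At $\theta=2.5$ the values are $K=1.3059\ldots$, $U=0.3325\ldots$ and $H=1.1606\ldots$.

For $\theta\le2.5$ the quotient $p=U/H$ lies in $[0.28,1]$. On this interval $(p+\frac32)^2\le12p$, and (13) follows from $V-3H\ge\frac32H$.

For $\theta\ge2.5$ we have $K\ge1.3$ and $0.33\le U\le2\ln2-1<0.39$. The right side of (13) minus the left side is then at least

$$2.64\,(H^2-0.4H+1.69)-(0.39+1.5H)^2=0.39H^2-2.226H+4.3095 .$$

This quadratic has negative discriminant, so it is positive. □

*Proof of Theorem 1.* Put $\rho=2G^*-1\in[0,1]$ and $\Lambda_t=2L_t$. We choose a small final temperature $T_{\rm f}$ depending on $\varepsilon$, and then a sufficiently small $\eta$. Constants in $O(\eta)$ depend only on $\varepsilon$ and $T_{\rm f}$.

Take $\Theta=T_{\rm f}^{-3}$ and $\kappa,t_0\ge1/\eta$, and work on the events of Lemmas 1 and 2. By (7), each temperature and each temperature decrement equals the corresponding quantity for $\bar T_t$ up to a factor $1+O(\eta)$.

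*Stable states.* Consider an $\eta$-stable time with $T=\bar T_t\ge T_{\rm f}$. Let $x_i$ be the mean of $q_i$, let $h_i=\sum_jw_{ij}J_{ij}x_j/\pi_i$, and write $\langle f\rangle=\sum_i\pi_if_i$. The mean of $k_i$ is $\tanh(b_ih_i)$, which is bounded away from $\pm1$. Hence $|F|\le\eta$ implies

$$h_i=T\theta_i+O(\eta),\qquad \Lambda_t=\langle xh\rangle-T\langle K\rangle+O(\eta)=T\langle H\rangle+O(\eta). \tag{14}$$

Taking $d_i=(z_i/2,-z_i/2)$ with $|z_i|\le1$ in (10) gives

$$\sum_{i,j}w_{ij}J_{ij}z_iz_j\le T\Big\langle\frac{z^2}{1-x^2}\Big\rangle+O(\eta). \tag{15}$$

We test (15) by moving the undecided agents towards an optimal profile $\sigma$. This is a soft version of the restriction to undecided vertices in [13]. Second order conditions are compared with an optimum in a related way in [19].

Let $\mu\in(0,1]$ satisfy $\max_ix_i^2\le2\mu^2$, and put $a_i=1-x_i^2/\mu^2$ and $z_i=\sigma_ia_i$. The numbers $w_{ij}(1-J_{ij}\sigma_i\sigma_j)$ are nonnegative and sum to $1-\rho$, and $a_ia_j\le1$. So the left side of (15) is at least

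$$\sum_{i,j}w_{ij}a_ia_j-(1-\rho)=\rho-\frac{2\langle x^2\rangle}{\mu^2}+\frac1{\mu^4}\sum_{i,j}w_{ij}x_i^2x_j^2 .$$

By Jensen's inequality the last sum is at least $\langle x^2h^2\rangle$. Using (14), we conclude that

$$\rho\le\Big\langle\frac{2x^2}{\mu^2}-\frac{T^2x^2\theta^2}{\mu^4}+\frac{T(1-x^2/\mu^2)^2}{1-x^2}\Big\rangle+O(\eta). \tag{16}$$

We will only use values of $\mu$ that are bounded below in terms of $\varepsilon$.

*Comparison with a differential equation.* Suppose that at all stable times with $T\in[T_{\rm f},T_{\rm s}]$ we have

$$\langle K\rangle\ge A(T)+B(T)\Lambda_t-O(\eta), \tag{17}$$

where $A$ and $B\ge0$ are bounded and piecewise Lipschitz, with bounds depending only on $\varepsilon$ and $T_{\rm f}$. Let $\Lambda^*$ solve

$$-\frac{d\Lambda^*}{dT}=A+B\Lambda^*,\qquad \Lambda^*(T_{\rm s})=0 .$$

Regard $\Lambda_t$ as a step function $\Lambda(T)$ of $\bar T_t$. Both $\Lambda$ and $K$ are bounded, and the unstable times cover a set of temperatures of length at most $\eta$. So (8), started from $L_0=0$, gives

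$$\Lambda(T)\ge\int_T^{T_{\rm s}}(A+B\Lambda)\,dT'-O(\eta).$$

Since $B\ge0$, Gronwall's inequality yields $\Lambda(T_{\rm f})\ge\Lambda^*(T_{\rm f})-O(\eta)$. By (2) and a second use of (8),

$$2G(q^t)-1\ge\Lambda_t\ge\Lambda^*(T_{\rm f})-O(\eta)\qquad\text{for all }t\ge\Theta t_0. \tag{18}$$

*Part (i).* With $\mu=1$, inequality (16) reads

$$\rho-T\le\langle(2-T)x^2-T^2x^2\theta^2\rangle+O(\eta).$$

Lemma 3 and (14) turn this into

$$(2-T)\langle K\rangle\ge\rho-T+\big(\tfrac32+3T\big)\Lambda_t-O(\eta). \tag{19}$$

This has the form (17), and we take $T_{\rm s}=\rho$. The integrating factor is $\exp\int_0^TB=e^{-3T}(1-T/2)^{-15/2}$, so $\Lambda^*(0)=\Phi(\rho)$. The derivative of $\Lambda^*$ is bounded by an absolute constant. Hence (18) proves the first claim when $T_{\rm f}$ and then $\eta$ are small. If $\rho\le T_{\rm f}$, the claim already follows from $L_t\ge-\eta$.

For the ratio, write $e^{-3T}(1-T/2)^{-17/2}=\sum_jp_jT^j$. Then $p_{-1}=0$, $p_0=1$ and

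$$2(j+1)p_{j+1}=\big(j+\tfrac52\big)p_j+3p_{j-1}.$$

All the $p_j$ with $j\ge0$ are positive. The coefficient of $\rho^{j+2}$ in $\Phi$ is $p_j/(2(j+1)(j+2))$. Rounding the first eight of these down gives $\Phi\ge\Psi$, where

$$\Psi(\rho)=0.25\rho^2+0.104\rho^3+0.076\rho^4+0.05\rho^5+0.034\rho^6+0.023\rho^7+0.015\rho^8+0.01\rho^9 .$$

We have $\Psi(0.7)>0.1919$, $0.7<\Psi'(0.7)<0.736$ and $\Psi''\ge\frac12$ on $[0,1]$. Therefore

$$1+\Psi(\rho)-0.7(1+\rho)\ge0.0019-0.036\,|\rho-0.7|+\tfrac14(\rho-0.7)^2>0.0006 .$$

Thus $\frac12+\frac12\Phi(\rho)>0.7\,G^*+0.0003$, which completes (i).

*Part (ii).* We compare $\Lambda$ with its value in a game where every edge can be satisfied. For $T=1-\delta<1$ let $\mu$ be the positive root of $T\operatorname{artanh}\mu=\mu$, and put

$$\Lambda^\circ=\mu^2-TK(\mu)=TH(\mu).$$

The expression $\mu^2-TK(\mu)$ is stationary in $\mu$, so $d\Lambda^\circ/d\delta=K(\mu)$. Also $\Lambda^\circ\to1$ as $T\to0$. As $\delta\to0$ we have $\mu^2=3\delta+O(\delta^2)$ and $K(\mu)/\Lambda^\circ=2/\delta+O(1)$.

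By enlarging $C_0$ we may assume that $\varepsilon$ is below any absolute constant. Take $T_{\rm s}=1-2\varepsilon$. At a stable time, (14) shows that the agent with the largest $|x_i|$ satisfies $T\operatorname{artanh}|x_i|\le|x_i|+O(\eta)$. Hence $\max_i|x_i|\le\mu+O(\eta)$, and (16) applies with this $\mu$. In the averages we may clip $x_i$ to $[-\mu,\mu]$ at a cost of $O(\eta)$.

Put $y=x^2/\mu^2\in[0,1]$ and $\chi=\langle H\rangle/H(\mu)$. By (14), $\chi=\Lambda_t/\Lambda^\circ+O(\eta)$. Since $H/K$ increases with $|x|$,

$$\langle K\rangle/K(\mu)\ge\chi-O(\eta). \tag{20}$$

For small $\delta$ we need more. Taylor expansion gives

$$\frac{K(x)}{K(\mu)}=y+O(\delta(1-y)),\qquad\frac{H(x)}{H(\mu)}=y^2+O(\delta(1-y)).$$

It also gives $T^2\theta^2/\mu^2=y-2\delta y(1-y)+O(\delta^2)$ and $T/(1-x^2)=1+\delta(3y-1)+O(\delta^2)$. So the function averaged in (16) is

$$1+\delta(1-y)(4y-1-y^2)+O(\delta^2(1-y)).$$

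The three displayed remainders carry the factor $1-y$ because they are analytic in $(y,\mu^2)$ and vanish at $y=1$.

Now $1-\rho\le2\varepsilon$ and $(1-y)(4y-1)=5(y-y^2)-(1-y^2)$. Hence (16) implies

$$5\langle y-y^2\rangle\ge\langle1-y^2\rangle-\frac{2\varepsilon}\delta-O(\delta\langle1-y\rangle)-O(\eta).$$

For small $\delta$ we have $\langle1-y\rangle\le\langle1-y^2\rangle\le2(1-\chi)$. So there are absolute constants $C_1$ and $\delta_0$ such that, for $2\varepsilon\le\delta\le\delta_0$,

$$\frac{\langle K\rangle}{K(\mu)}\ge\chi+\Big(\frac15-C_1\delta\Big)(1-\chi)-\frac\varepsilon\delta-O(\eta). \tag{21}$$

We use (21) for $\delta\le\delta_0$ and (20) afterwards. Both have the form (17) with $B\ge0$. The quotient $\chi^*=\Lambda^*/\Lambda^\circ$ starts from 0 at $\delta=2\varepsilon$, is constant for $\delta\ge\delta_0$, and in between satisfies

$$\frac{d\chi^*}{d\delta}=\Big(\frac2\delta+O(1)\Big)\Big(\Big(\frac15-C_1\delta\Big)(1-\chi^*)-\frac\varepsilon\delta\Big).$$

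Solving this linear equation gives, with absolute constants,

$$1-\chi^*(\delta_0)=O\Big(\varepsilon^{2/5}+\varepsilon\int_{2\varepsilon}^{\delta_0}\delta^{-8/5}\,d\delta\Big)=O(\varepsilon^{2/5}).$$

Choose $T_{\rm f}$ so small that $\Lambda^\circ(T_{\rm f})\ge1-\varepsilon$. Then (18) gives (ii). □

## 4 Performance of Probability Collectives in pairwise games

Theorem 1 uses a large $\kappa$ to keep the agents' temperatures close together. The choice made in [5] is a $\kappa$ just above $1/e$, which allows them to differ by a constant factor. The same mechanism still gives an advantage over random play, for any number of actions.

**Theorem 2.** *There are absolute constants $c,c_0>0$, and for every $m$ and $\varepsilon\in(0,1)$ a constant $C=C(m,\varepsilon)$, with the following property. Run (3)–(6) on any pairwise game with $m$ actions, with any $\kappa>1/e$ and $t_0\ge CN^c$. Then with probability at least $1-\varepsilon$, for all $t\ge Ct_0$,*

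$$G(q^t)\ge G_0+\frac{c_0}{m^2}(G^*-G_0)^2-\varepsilon .$$

*Proof.* Put $\Delta=G^*-G_0$. We work on the events of Lemmas 1 and 2 with $\Theta=(112m/\varepsilon)^3$ and a small $\eta$. Constants in $O(\eta)$ depend on $m$ and $\varepsilon$. Since $G(q^t)-G_0\ge L_t\ge-\eta$, we may assume that $\Delta\ge\varepsilon$.

Consider a stable time $t\le\Theta t_0$ and an optimal profile $\sigma$. By (7), $T_i\le7\bar T_t$. Let $I$ be the set of agents with $q_i(\sigma_i)<1/(2m)$. We can write $D(q_i)=\frac1m\sum_a\omega(mq_i(a))$, where $\omega(z)=z\ln z-z+1\ge0$. Since $\omega>1/7$ on $[0,\frac12]$,

$$\sum_{i\in I}\pi_i\le7m\langle D\rangle .$$

For $i\notin I$ let $d_i$ be the unit vector of $\sigma_i$ minus $q_i$, and for $i\in I$ let $d_i=0$. Then $q+d$ agrees with $\sigma$ outside $I$, so

$$G^*-14m\langle D\rangle\le G(q+d)=G(q)+\sum_i\pi_i\,u_i\cdot d_i+\sum_{i,j}w_{ij}\,g_{ij}(d_i,d_j).$$

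For $i\notin I$, equation (3) and $|F|\le\eta$ give

$$u_i\cdot d_i=T_i\big(\ln k_i(\sigma_i)-q_i\cdot\ln k_i\big)\le T_i\ln m+O(\eta).$$

For these agents we also have $\sum_ad_i(a)^2/q_i(a)=1/q_i(\sigma_i)-1\le2m$. By (10), the quadratic term is therefore at most $7m\bar T_t+O(\eta)$. Finally $G(q)-G_0\le L_t+\langle D\rangle$. Together these bounds give

$$\Delta\le L_t+15m\langle D\rangle+14m\bar T_t+O(\eta). \tag{22}$$

Consider the times at which $\Delta/(112m)\le\bar T_t\le\Delta/(56m)$. If $L_t\ge\Delta/4$ at one of them, the theorem follows from (8).

Otherwise (22) gives $\langle D\rangle\ge\Delta/(40m)$ at each stable time among them. By (7), every agent's temperature decrement is at least $1/500$ of the decrement of $\bar T_t$ when $t_0$ is large. So (8) gives, for all $t\ge\Theta t_0$,

$$G(q^t)-G_0\ge L_t\ge\frac1{500}\cdot\frac\Delta{40m}\cdot\frac\Delta{112m}-O(\eta).$$

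This proves the theorem. □

For example, suppose that every $g_{ij}$ is a constraint accepting a fraction $p\in(0,1)$ of the pairs of actions. Then $G_0=p$ and $G^*\le1$, and Theorem 2 gives an approximation ratio that exceeds $p$ by a constant depending only on $m$ and $p$. Håstad [11] obtained this conclusion, with better constants, by semidefinite programming. In cut games, every admissible $\kappa$ therefore gives a ratio above one half.

It remains to show that the agents need their own temperature scales.

**Theorem 3.** *Replace the divisor $\pi_i$ in (3) by 1. For every $\varepsilon\in(0,\frac12)$ there is a Max-Cut game with $G^*\ge1-\varepsilon$ such that, for every fixed $\kappa>1/e$ and $\Theta$, the probability that $G(q^t)\le\frac12+\varepsilon$ for all $t\le\Theta t_0$ tends to 1 as $t_0\to\infty$.*

*Proof.* Join agents 1 and 2 by an edge carrying a fraction $\varepsilon$ of the weight. Join both of them to each of the other $n-2$ agents by edges of equal weight. We will choose $n$ large in terms of $\varepsilon$. If $\bar x$ is the average of $x_3,\dots,x_n$, then

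$$G=\frac12-\frac\varepsilon2\,x_1x_2-\frac{1-\varepsilon}4\,(x_1+x_2)\,\bar x .$$

Thus $G^*\ge1-\varepsilon$, and it is enough to show that $|\bar x|\le\varepsilon/2$ throughout. The mean response of agent $i$ is $\tanh(b_i\,\partial G/\partial x_i)$. For $i\ge3$ its modulus is at most $b_i|x_1+x_2|/(n-2)$.

By (4), $x^t$ is a convex combination of any earlier state and the mean responses since then, plus a weighted sum of martingale differences. By Azuma's inequality and a union bound, that sum is $o(1)$ uniformly over times up to $\Theta t_0$, with probability tending to 1. The combination gives weight $o(1)$ to times before $t-t_0^{4/5}$, and the temperatures change by $o(1)$ between that time and $t$.

By (7) there is a $\Theta_0=\Theta_0(\varepsilon)$ such that all $b_i\ge12/\varepsilon$ after time $\Theta_0t_0$. We may assume that $\Theta\ge3\Theta_0$. Until time $3\Theta_0t_0$ the $b_i$ are bounded in terms of $\varepsilon$, so

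$$|\bar x|\le C(\varepsilon)/(n-2)+o(1). \tag{23}$$

Lemmas 1 and 2 hold with $\pi_i$ replaced by 1 in (2), (3) and (10), with the same proofs and with constants that depend on the game. So for arbitrarily small $\eta$, with probability tending to 1, some time in $[\Theta_0t_0,2\Theta_0t_0]$ is $\eta$-stable. Put $\beta_i=\varepsilon b_i/2\ge6$. At that time, up to errors that vanish as $\eta\to0$ and $n\to\infty$,

$$x_1=-\tanh(\beta_1x_2),\qquad x_2=-\tanh(\beta_2x_1),\qquad\beta_1\beta_2(1-x_1^2)(1-x_2^2)\le1 .$$

The inequality is (10) restricted to agents 1 and 2, and it excludes the zero solution of the two equations. In their other two solutions, $x_1$ and $x_2$ have opposite signs and moduli above 0.9. By compactness and symmetry we may therefore assume that $x_1\ge0.8$ and $x_2\le-0.8$ at this time.

From then on, as long as

$$x_1\ge\tfrac12,\qquad x_2\le-\tfrac12,\qquad|\bar x|\le\varepsilon/2, \tag{24}$$

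we have $\partial G/\partial x_1\ge\varepsilon/8$ and $\partial G/\partial x_2\le-\varepsilon/8$. The mean responses of agents 1 and 2 are then within $2e^{-\varepsilon b/4}<0.1$ of $1$ and $-1$, where $b=\min_ib_i$. Hence $x_1\ge0.8-o(1)$ and $x_2\le-0.8+o(1)$.

After time $3\Theta_0t_0$ we also have $|x_1+x_2|\le4e^{-\varepsilon b/4}+o(1)$. Since $b_i\le7b$ by (7), and $be^{-\varepsilon b/4}$ is bounded in terms of $\varepsilon$, the bound (23) continues to hold. For large $n$, none of the conditions in (24) can therefore fail by time $\Theta t_0$. □
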